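# Identifying Latent Feature Models without a Rank Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent feature model (LFM) factorizes data as $ZW$, where $Z$ is a binary $N\times K$ matrix. Suzuki, Takahashi, Petladwala and Kohmoto characterized identifiability by a condition on $Z$ alone, assuming $\operatorname{rank}W=K$. We replace this assumption by a much weaker one: the features satisfy no integer relation with small coefficients. This is possible even for one-dimensional data. For arbitrary $Z$, the size of the coefficients that must be excluded is $K^{(1/2+o(1))K}$. For uniformly random $Z$, it is enough to exclude coefficients in $\{0,\pm1,\pm2\}$. Then $O(K)$ observations suffice, and the probability of non-identifiability is $3\binom{K+1}{3}(3/4)^N$ up to an error of $0.7^N$. The order $K$ is optimal, and exponentially many observations can be necessary if only coefficients in $\{0,\pm1\}$ are excluded. We also obtain the characterization from $O(K)$ observations of biased and dependent features.

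## 1 Introduction

Latent feature models [2] explain each observation as the sum of a subset of $K$ unknown features. Estimated features can be interpreted only when the data determine them, so identifiability is a basic question about these models.

The usual analyses assume that the features are linearly independent. All equivalent solutions then share a column space, and the task is to find the binary vectors in that space. Slawski et al. [3] and Yen et al. [4] treated random incidence matrices in this way. The underlying result is due to Odlyzko [6]: for $K\le N-10N/\log N$, the span of $K$ random sign vectors of length $N$ contains a further sign vector, other than their negatives, with probability $4\binom K3(3/4)^N+O(0.7^N)$. Kueng and Tropp [5] gave a tractable sufficient condition for uniqueness. Suzuki et al. [1, Theorem 2] gave a necessary and sufficient condition, and related its failure to dependency between features. They also observed that identifiability is possible when $\operatorname{rank}W<K$, a case their theorem does not cover. This case arises whenever there are more features than observed dimensions.

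Less is known without full rank. Behr and Munk [7] studied a single mixture with normalized weights. Their characterization involves a search over assignments of observations to prescribed patterns. Their explicit sufficient condition asks that each feature be observed alone, which takes exponentially many uniformly random observations. Lattice methods for the hidden subset sum problem [8, 9] are designed for large random weights. We borrow from them the idea that short relations among observations must come from relations among the hidden rows.

Our contributions are as follows. First, we prove the characterization of [1] for every $Z$ under an arithmetic hypothesis that almost every $W$ satisfies, in every dimension. Secondly, and this is our main result, we show that for uniformly random $Z$ a minimal form of the hypothesis gives identifiability from $O(K)$ observations, and we find the asymptotic probability of failure. Thirdly, we treat biased and dependent features. Finally, we give matching counterexamples. The results for random $Z$ rest on a structure theorem for competing feature matrices, whose proof uses the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [10].

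## 2 Latent Feature Models

The model is $X=ZW+\varepsilon$, with $Z\in\{0,1\}^{N\times K}$ and $W\in\mathbb R^{K\times D}$. As in [1], identifiability concerns the exact product $ZW$. The dimension $D\ge1$ is arbitrary throughout. We write $\mathbf z_k$ for the columns of $Z$. Its rows lie in $Q=\{0,1\}^K$, whose elements we call *patterns*.

**Definition 1 (Height).** A *relation* of $W$ is a row vector $c\in\mathbb Z^K$ with $cW=0$. The height $\operatorname{ht}(W)$ is the least value of $\|c\|_\infty$ over nonzero relations, or $\infty$ if there are none.

If $\operatorname{rank}W=K$, then $\operatorname{ht}(W)=\infty$. The same holds for almost every $W$, even when $D=1$. The condition $\operatorname{ht}(W)\ge2$ says that distinct patterns give distinct observations.

The condition $\operatorname{ht}(W)\ge3$ is also mild. It holds for $W=(1,3,\dots,3^{K-1})^{\mathrm T}$. If the entries of $W$ are independent and uniform on $2^b$ values, a union bound shows that it fails with probability at most $5^K2^{-bD}$. Thus it typically holds once a feature is described by slightly more than $K\log_25$ bits.

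A product measure on $Q$ is *$p$-balanced*, for $0<p\le1/2$, if each coordinate equals 1 with probability in $[p,1-p]$.

## 3 Analyses of Identifiability without Full Rank

### 3.1 Non-identifiability in Rank-deficient LFMs

**Definition 2 (Identifiability).** An *equivalent solution* is a pair $(Z',W')\in\{0,1\}^{N\times K}\times\mathbb R^{K\times D}$ with $Z'W'=ZW$. The pair $(Z,W)$ is *identifiable* if every equivalent solution is $(ZP,P^{-1}W)$ for a permutation matrix $P$.

This agrees with [1, Definition 1]. No condition is ever imposed on the competitor $W'$. Following [1], put
$$H(Z)=\{U\in\mathbb R^{K\times K}:\det U\ne0,\ ZU\in\{0,1\}^{N\times K}\}.$$
We say that $H(Z)/\mathcal S_K$ is *trivial* if $H(Z)$ contains only permutation matrices. The theorem of Suzuki et al. states that, if $\operatorname{rank}W=K$,
$$(Z,W)\text{ is identifiable}\iff H(Z)/\mathcal S_K\text{ is trivial}.\tag{1}$$

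Some hypothesis on $W$ is needed. Let $W=(1,2,4)^{\mathrm T}$, and let $Z$ list all patterns except $(1,1,1)$. The rows of weight one and two force $H(Z)/\mathcal S_K$ to be trivial. Yet $W'=(1,2,3)^{\mathrm T}$ also generates the observations $0,1,\dots,6$.

### 3.2 Equivalence Classes

Fix $W$ and $W'$. A pair $(x,y)\in Q\times Q$ is *matched* if $xW=yW'$. Let $V$ be the real span of the matched pairs, and define
$$\mathcal X(W')=\{x:(x,y)\text{ is matched for some }y\},\qquad \kappa(W')=\dim\{x:(x,0)\in V\}.$$
Thus $\mathcal X(W')$ is the set of patterns that $W'$ can reproduce. The *defect* $\kappa(W')$ vanishes exactly when some matrix $U$ satisfies $x=yU$ for all matched pairs.

**Lemma 1.** *If every equivalent solution has defect zero, then (1) holds. If also $\operatorname{rank}Z=K$, the equivalent solutions are exactly $(ZU,U^{-1}W)$ for $U\in H(Z)$. The forward implication in (1) holds for every $W$.*

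### 3.3 Equivalent Condition for Identifiability

**Theorem 1.** *The equivalence (1) holds in each of the following cases:*

- **a.** *$Z$ is arbitrary and $\operatorname{ht}(W)>(K+1)^{(K+1)/2}$.*
- **b.** *$Z$ has at least $2^{K-d}$ distinct rows, for an integer $d\ge0$, and $\operatorname{ht}(W)>(2K)^{2d+4}$.*
- **c.** *$Z$ has more than $\frac{11}{16}2^K$ distinct rows and $\operatorname{ht}(W)\ge3$.*

Case a contains [1, Theorem 2]. Case c asks very little of $W$, but needs exponentially many rows. For random $Z$, linearly many are enough.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix $W$ with $\operatorname{ht}(W)\ge3$. Let $N\ge CK$, and let $Z$ have independent Bernoulli$(1/2)$ entries. Outside an event of probability at most $0.69^N$, the following are equivalent:*

1. *$(Z,W)$ is identifiable.*
2. *$H(Z)/\mathcal S_K$ is trivial.*
3. *None of the vectors $\mathbf z_i+\mathbf z_j$, $\mathbf z_i-\mathbf z_j$, $\mathbf z_i+\mathbf z_j-\mathbf z_k$, with distinct indices, is binary.*

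*Moreover,*
$$\left|\,\mathbb P\big((Z,W)\text{ is not identifiable}\big)-3\binom{K+1}{3}\left(\frac34\right)^N\right|\le0.7^N.$$

The first two types of vector in condition 3 correspond to the pairwise dependency conditions (PDCs) of [1]. Together with one dependency among triples, they account for almost all non-identifiability. In particular, an asymptotic formula of Odlyzko's type survives even when $W$ has rank one.

### 3.4 Biased and Dependent Features

**Theorem 3.** *For each $p$ there is a constant $C=C(p)$ with the following property. Let $\nu$ be $p$-balanced, let $d\ge1$ be an integer, and let $\mu$ be a probability measure on $Q$ with $\mu\le2^d\nu$. Fix $W$ with $\operatorname{ht}(W)>(2K)^{Cd}$. If $Z$ has $N\ge CK$ independent rows with law $\mu$, then (1) holds with probability at least $1-2^{-dN}$. If $\mu=\nu$, then $(Z,W)$ is identifiable with probability at least $1-(1-p^2)^{N/2}$.*

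For example, $\mu$ may be $\nu$ conditioned on a bias feature and a bounded number of compatible PDCs. Polynomial height then suffices.

### 3.5 Optimality of the Conditions

**Theorem 4.** *Let $K\ge3$.*

- **a.** *There are pairs $(Z,W)$ that violate (1) and have $\operatorname{ht}(W)\ge K^{(1/2-o(1))K}$.*
- **b.** *The matrix $W=(1,2,\dots,2^{K-1})^{\mathrm T}$ has height 2 and violates (1) for some $Z$ with $2^K-1$ distinct rows. For Bernoulli$(1/2)$ entries, $(Z,W)$ is identifiable with probability at most $N2^{-K}$.*
- **c.** *No pair with $N\le K$ is identifiable.*

So the worst-case sample size drops from exponential at height 2 to $\Theta(K)$ at height 3. We do not claim that $C$, the fraction $11/16$, or the height in Theorem 3 is optimal. Whether constant height suffices for biased features is left open.

## 4 Structure of Equivalent Solutions

A union bound over competitors is too costly for Theorem 2, since even $K$ rows of $Z'$ take $K^2$ bits to describe. We show that a competitor reproducing a $2^{-d}$ fraction of the patterns can be described with $O(Kd)$ bits, up to the order of its features and $O(d)$ real vectors.

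**Theorem 5.** *For each $p$ there is an integer $C_0=C_0(p)\ge1$ with the following property. Let $\nu$ be $p$-balanced, and assume*
$$\nu\text{ is uniform and }\operatorname{ht}(W)\ge3,\qquad\text{or}\qquad \operatorname{ht}(W)>(2K)^{C_0}.\tag{2}$$
*If $d\ge1$ and $\nu(\mathcal X(W'))\ge2^{-d}$, then*
$$W'=\Sigma W+AG,\tag{3}$$
*where $\Sigma$ is a signed permutation matrix, $A\in\{0,\pm1\}^{K\times r}$, $G\in\mathbb R^{r\times D}$ and $r\le\min(K,C_0d)$.*

Each observation that such a competitor must fit costs about $d$ bits. The linear dependence of $r$ on $d$ therefore leads to a linear sample size.

**Theorem 6.** *Let $\theta_0,\epsilon\in(0,1)$. There is $C=C(p,\theta_0,\epsilon)$ with the following property. Assume (2), and let $Z$ have $N\ge CK$ independent rows with law $\nu$. For $0<\theta\le\theta_0$, the probability that some equivalent solution has $\nu(\mathcal X(W'))\le\theta$ is at most $\theta^{(1-\epsilon)N}$.*

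All proofs are in the Supplemental Materials.

# Supplemental Materials

Logarithms and the entropy $\mathbb H$ are to base 2. We write $\oplus$ for addition modulo 2 and $\circ$ for the coordinatewise product. Implied constants depend only on $p$ unless stated otherwise.

## A Results used without proof

For independent random variables $\xi,\zeta$ in $\mathbb F_2^n$, put $\operatorname{dist}(\xi;\zeta)=\mathbb H(\xi\oplus\zeta)-\frac12\mathbb H(\xi)-\frac12\mathbb H(\zeta)$.

**Polynomial Freiman–Ruzsa theorem** [10, Theorem 1.8]. *If $\xi,\xi'$ are independent and identically distributed in $\mathbb F_2^n$, there is a subspace $L$ such that a uniform element $\zeta$ of $L$ satisfies $\operatorname{dist}(\xi;\zeta)\le6\operatorname{dist}(\xi;\xi')$.*

**Alon–Vu theorem** [11]. *The largest absolute value of an entry of $B^{-1}$, over invertible $B\in\{0,1\}^{n\times n}$, is $n^{(1/2+o(1))n}$.*

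## B Lemmas on the defect

**Proof of Lemma 1.** Suppose $Zb=0$ for a column vector $b\ne0$. We may add any multiple of $b$ to a column of $W$, and $I+tbb^{\mathrm T}\in H(Z)$ for all $t>0$. Both sides of (1) are then false.

Let $\operatorname{rank}Z=K$. Each $U\in H(Z)$ gives the equivalent solution $(ZU,U^{-1}W)$, which is a permutation of $(Z,W)$ only if $U$ is a permutation matrix. Conversely, a solution of defect zero satisfies $Z=Z'U$ for some $U$. Then $U$ and $Z'$ have rank $K$, so $U^{-1}\in H(Z)$ and $W'=UW$. $\square$

**Lemma 2.** *Suppose $W'=UW+AG$, with $U\in\{0,\pm1\}^{K\times K}$ and $A\in\{0,\pm1\}^{K\times r}$. If $m\ge1$ is an integer and $\operatorname{ht}(W)>(2K)^{2m+2}$, then $\kappa(W')\le r/m$.*

*Proof.* Apply the map $(x,y)\mapsto(g,t)=(x-yU,\,yA)$ to $V$. Its image has dimension $\rho\le2K$ and satisfies $gW=tG$. A vector $(x,0)\in V$ is sent to $(x,0)$. Hence the projection of the image onto $t$ has dimension $\rho_0\le\min(r,\rho-\kappa)$.

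Choose $\rho$ matched pairs with independent images. These images are integer vectors with $\|g\|_\infty\le2K$ and $\|t\|_\infty\le K$. Put $L=(2K)^{2m}$, and form their $L^\rho$ combinations with coefficients in $\{0,\dots,L-1\}$. If two combinations had the same $t$, their difference would give a nonzero relation $g$ with $\|g\|_\infty\le4K^2L<\operatorname{ht}(W)$. So their $t$-parts are distinct.

A $t$-part is determined by $\rho_0$ fixed coordinates, each taking at most $4K^2L$ values. Thus $L^\rho\le(4K^2L)^{\rho_0}$, which gives $L^\kappa\le(2K)^{2r}$. $\square$

## C Competitors that reproduce most patterns

A *$J$-face* of $Q$ is obtained by fixing the coordinates outside $J$. Orient a face by declaring one direction of each coordinate to be upward. A subset is *admissible* if it contains no three consecutive vertices of an upward path.

**Lemma 3.** *An admissible subset of a face of dimension $2$, $3$ or $4$ has at most $3$, $6$ or $11$ vertices, respectively. In dimension 2, equality means that only the top or only the bottom is missing. In dimension 3, it means that the set consists of the two middle layers.*

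*Proof.* We use Lubell's averaging argument. In dimension $m$, give a vertex of layer $t$ the weight $\binom mt$. The size of a set is the expected weight of its intersection with a uniformly random maximal chain. From $(1,2,1)$, $(1,3,3,1)$ and $(1,4,6,4,1)$, the largest sums with no three consecutive terms are $3$, $6$ and $11$. The sum $6$ arises only as $3+3$. The equality case in dimension 2 is immediate. $\square$

**Lemma 4.** *Let $\operatorname{ht}(W)\ge3$ and $|\mathcal X(W')|=\delta2^K$ with $\delta>11/16$. Then there is an invertible $U$ such that $W'=UW$ and $x=yU$ for all matched pairs.*

*Proof.* Choose one matched $y$ for each $x\in\mathcal X(W')$. Since $y$ determines $x$, the chosen points form a set $E$ of size $\delta2^K$. Write $x=f(y)$.

*The rows of $U$.* In each direction $j$, at least $(\delta-\frac12)2^K>2^{K-3}$ edges have both ends in $E$. On such an edge, $(f(y+e_j)-f(y))W=e_jW'$. Since $\operatorname{ht}(W)\ge3$, the difference $u_j=f(y+e_j)-f(y)$ is the same on all these edges. Only $2^{K-|\operatorname{supp}u_j|}$ patterns $x$ have $x+u_j\in Q$, so $|\operatorname{supp}u_j|\le2$.

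Let $U$ have rows $u_j$. Then $W'=UW$, and $c(y)=f(y)-yU$ is a relation that is constant along edges within $E$.

*The columns of $U$.* Let $J_i$ be the support of column $i$, and call the column *shared* if $|J_i|\ge2$. For $J\subseteq J_i$, orient the $J$-faces so that $(yU)_i$ increases upward. Each upward edge within $E$ raises $f(y)_i$ by one, so $E$ meets these faces in admissible sets. Lemma 3 and $\delta>11/16$ give $|J_i|\le3$.

Next, there are no disjoint two-element sets $J\subseteq J_i$ and $J'\subseteq J_{i'}$. Otherwise, take a $(J\cup J')$-face with at least 12 points of $E$. Each of its four $J$-faces has exactly three points, including both middle vertices. Then a whole $J'$-face lies in $E$, which is impossible.

The two-element subsets of the sets $J_i$ therefore intersect pairwise, so they form a star or a triangle. Each row of $U$ has at most two nonzero entries. In the star case there are at most two shared columns, and in the triangle case all shared columns are supported in three rows. In both cases,
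$$\sum_{i\text{ shared}}|J_i|\le6.\tag{4}$$

*A good point.* For a shared column $i$, call a $J_i$-face *extremal* if it attains the bound in Lemma 3. If a shared column exists, then $\eta=3/4-\delta$ lies in $[0,1/16)$. The shortfalls of the $J_i$-faces from the bound sum to $\eta2^K$. So the non-extremal faces contain at most $2\eta2^K$ points of $E$ when $|J_i|=2$, and at most $5\eta2^K$ when $|J_i|=3$. By (4), the total over all shared columns is at most $10\eta2^K<|E|$. Hence some $y^*\in E$ lies in an extremal $J_i$-face for every shared $i$.

*Conclusion.* Let $n_i$ count the entries $-1$ in column $i$. If the column is not shared, then $|c(y^*)_i|\le2$. If it is shared, then $(yU)_i=t-n_i$ on layer $t$ of the face, and the part of $E$ in an extremal face is connected. Evaluating $c_i$ on layer 1 gives
$$c(y^*)_i\in\{n_i-1,\,n_i\}\ \text{ if }|J_i|=2,\qquad c(y^*)_i=n_i-1\ \text{ if }|J_i|=3.$$
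Thus $\|c(y^*)\|_\infty\le2$, and so $c(y^*)=0$. It follows that every column has at most one entry $-1$ and at most two entries $+1$.

Consequently $\|x-yU\|_\infty\le2$ for all $x,y\in Q$. For a matched pair, $x-yU$ is a relation, so it vanishes. Finally, $U$ is invertible because a proper subspace contains at most half of $Q$. $\square$

## D Rigidity of maps between dense sets of patterns

The first two parts of the next lemma are Odlyzko's dimension argument [6]. The third adapts the use of maximal dissociated sets in [17].

**Lemma 5.** *Let $\nu$ be $p$-balanced and $\nu(E)\ge2^{-d}$. Put $d'=d/\log\frac1{1-p}$, so that $d'=d$ when $p=1/2$.*

- **a.** *If any two distinct points of $E$ differ outside $J$, then $|J|\le d'$.*
- **b.** *The affine hull of $E$, over $\mathbb R$ or $\mathbb F_2$, has codimension at most $d'$.*
- **c.** *There is $A\in\{0,\pm1\}^{K\times K}$ with at most $d'$ nonzero columns such that every row of $I-A$ lies in $E-E$.*

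*Proof.* For a, conditioning on the coordinates outside $J$ gives $\nu(E)\le(1-p)^{|J|}$. For b, in an affine subspace of codimension $s$, some $s$ coordinates are determined by the others.

For c, take a maximal $J$ as in a. For each $j\notin J$, maximality gives a difference $e_j-a_j\in E-E$ with $a_j\in\{0,\pm1\}^K$ supported on $J$. Put $a_j=e_j$ for $j\in J$, and let $A$ have rows $a_j$. $\square$

The following lemma is a form of the known comparison between slice rank and analytic rank [12, 13, 14]. We include a short proof, using an averaging step as in [14] and a rank inequality as in [15].

**Lemma 6.** *Suppose a bilinear map $\beta:\mathbb F_2^K\times\mathbb F_2^K\to\mathbb F_2^K$ vanishes on at least a $2^{-r}$ fraction of its domain. Then there are subspaces $S,R$ with $\operatorname{codim}S\le10r$, $\dim R\le8r$ and $\beta(S,S)\subseteq R$.*

*Proof.* Let $(a,v)$ be uniform on the zero set. Both $\mathbb H(v\mid a)$ and $\mathbb H(a\mid v)$ are at least $K-r$. Hence the expected ranks of $\beta(a,\cdot)$ and $\beta(\cdot,v)$ are at most $r$. For some $v$, the space $S_0=\ker\beta(\cdot,v)$ therefore has codimension at most $2r$, and $\beta(a,\cdot)$ has average rank at most $2r$ over $a\in S_0$. Writing $a=(a\oplus a')\oplus a'$ and averaging over $a'\in S_0$ shows that each of these ranks is at most $4r$.

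Consider any linear space of linear maps with maximum rank $s$, attained by $F$. Each member $B$ induces a map $\bar B:\ker F\to\operatorname{coker}F$, and
$$s+2\operatorname{rank}\bar B\le\operatorname{rank}\begin{pmatrix}F&B\\B&B\end{pmatrix}=\operatorname{rank}(F-B)+\operatorname{rank}B\le2s.$$
For the first inequality, choose bases with $F=\operatorname{diag}(I_s,0)$ and eliminate with $I_s$. What remains contains a submatrix $\left(\begin{smallmatrix}0&\bar B\\\bar B&*\end{smallmatrix}\right)$.

The induced maps thus form a space of maximum rank at most $s/2$. Iterating, we find a subspace of codimension at most $2s$ that all the original maps send into one subspace of dimension at most $2s$. Apply this to $\{\beta(a,\cdot):a\in S_0\}$ and intersect the resulting domain with $S_0$. $\square$

A map $f:E\to Q$ is a *Freiman homomorphism* if $u_1+u_2=u_3+u_4$ implies $f(u_1)+f(u_2)=f(u_3)+f(u_4)$, with sums taken in $\mathbb Z^K$.

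**Lemma 7.** *Let $\nu$ be $p$-balanced, $d\ge1$ and $\nu(E)\ge2^{-d}$. Let $f:E\to Q$ be an injective Freiman homomorphism whose graph lies in an affine subspace of $\mathbb F_2^{2K}$ of dimension at most $K+d$. Then there are a signed permutation matrix $\Sigma$ and a vector $b$ such that $f(u)=u\Sigma+b$ on a set of measure at least $2^{-O(d)}$.*

*Proof.* To *refine* $E$ means to replace it by the heaviest class of a partition into $2^{O(d)}$ classes. We do this three times.

*Step 1: $f$ is affine modulo 2.* By Lemma 5b, the projection of the affine subspace onto $u$ has dimension at least $K-O(d)$. Its kernel therefore has dimension $O(d)$. Refining by the cosets of a complement of this kernel, we may assume $f(u)=Mu\oplus b_0$ for an $\mathbb F_2$-linear map $M$. Put $\alpha=\nu(E)\ge2^{-O(d)}$.

*Step 2: $M$ nearly preserves products.* Define
$$\beta(a,v)=(Ma\circ Mv)\oplus M(a\circ v),\qquad E_a=E\cap(E\oplus a).$$
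Suppose $u,\,u\oplus v\in E_a$.

- If $a\circ v=0$, then $u-(u\oplus a)=(u\oplus v)-(u\oplus v\oplus a)$. The corresponding differences of $f$ are equal. On $\operatorname{supp}Ma$ they are $2f(u)-1$ and $2f(u\oplus v)-1$. So $Ma\circ Mv=0$, and $\beta(a,v)=0$.
- If $a\circ v=v$, then $u+(u\oplus a)=(u\oplus v)+(u\oplus v\oplus a)$. The corresponding sums of $f$ are equal. Outside $\operatorname{supp}Ma$ they are $2f(u)$ and $2f(u\oplus v)$. So $Ma\circ Mv=Mv$, and again $\beta(a,v)=0$.

Draw $u,u'$ independently from $\nu$ and put $a=u\oplus u'$. The law of $a$ is $p$-balanced. The conditional law $\nu_a$ of $u$ is a $p^2$-balanced product measure. Since $\mathbb E\,\nu_a(E_a)=\alpha^2$, we have $\nu_a(E_a)\ge\alpha^2/2$ with probability at least $\alpha^2/2$.

For such an $a$, fix the coordinates in $\operatorname{supp}a$ so that the resulting slice of $E_a$ has conditional measure at least $\alpha^2/2$. By the first case and Lemma 5b, $\beta(a,\cdot)$ has rank $O(d)$ on the vectors supported outside $\operatorname{supp}a$. Fixing the other coordinates instead, the second case gives the same bound on the vectors supported inside $\operatorname{supp}a$. Hence $\operatorname{rank}\beta(a,\cdot)=O(d)$.

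If $v$ is uniform and independent of $a$, it follows that $\gamma=\mathbb P(\beta(a,v)=0)\ge2^{-O(d)}$. For at least a $\gamma/2$ fraction of all $v$, the kernel of $\beta(\cdot,v)$ has measure at least $\gamma/2$ under the law of $a$. By Lemma 5b, it then has codimension $O(d)$. So $\beta$ vanishes on at least a $2^{-O(d)}$ fraction of all pairs. Lemma 6 gives $S$ of codimension $O(d)$ and $R$ of dimension $O(d)$ with $\beta(S,S)\subseteq R$.

*Step 3: the coordinates of $f$.* This step is in the spirit of Kneser's theorem for products of codes [16]. Consider the functionals $\ell_j(u)=u_j$ and $m_i(u)=(Mu)_i$ on $S$. For $a,v\in S$, the vector $(a\circ v,\,Ma\circ Mv)$ lies in $\operatorname{graph}(M)+(\{0\}\times R)$. Since row rank equals column rank, the $2K$ bilinear forms $\ell_j\otimes\ell_j$ and $m_i\otimes m_i$ span a space of dimension at most $K+O(d)$.

Choose a basis $(\ell_j)_{j\in I}$ of $S^*$. The forms $\ell_j\otimes\ell_j$ with $j\in I$ are independent, and $|I|\ge K-O(d)$. So there is a set $I_0$ of size $O(d)$ such that every $i$ satisfies an identity
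$$m_i\otimes m_i+\sum_{l\in\Lambda}m_l\otimes m_l=\sum_{j\in J}\ell_j\otimes\ell_j,\qquad\Lambda\subseteq I_0,\ J\subseteq I.$$

Let $L=\operatorname{span}\{m_l:l\in I_0\}$, and suppose $m_i\notin L$. View both sides as maps $S\to S^*$. The image of the left side lies in $L+\operatorname{span}\{m_i\}$. It contains $m_i$, as we see by evaluating at a vector on which $L$ vanishes and $m_i$ equals 1. The image of the right side is $\operatorname{span}\{\ell_j:j\in J\}$. Therefore some $\ell_j$ lies in $m_i+L$.

Thus, on the subspace of $S$ where $L$ vanishes, each $m_i$ is zero or equals some $\ell_j$. Refine $E$ by the cosets of this subspace. Each coordinate of $f(u)$ is now a constant, or $u_j$, or $1-u_j$, for some $j$.

*Step 4: the permutation.* By injectivity and Lemma 5a, all but $O(d)$ indices $j$ occur in this way. Pair each such $j$ with one coordinate of $f$ in which it occurs. Refine $E$ so that the $O(d)$ unpaired coordinates of $u$ and of $f(u)$ are constant, and pair those arbitrarily. Paired coordinates are now always equal or always complementary, which proves the lemma. $\square$

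## E Proofs for theorems

Theorems 2 and 3 use Theorems 5 and 6, whose proofs are independent of them.

### Theorem 1

By Lemma 1, it suffices to show that every equivalent solution has defect zero.

**a.** Choose matched pairs $(x_i,y_i)$, $1\le i\le s$, such that the $y_i$ form a basis of the projection of $V$ onto $y$. Choose $s$ coordinates on which the $y_i$ are independent. For any further matched pair $(x_0,y_0)$, the cofactors on these coordinates are integers $\lambda_0\ne0,\lambda_1,\dots,\lambda_s$ with $\sum\lambda_iy_i=0$.

Then $\sum\lambda_ix_i$ is a relation. Each of its entries is the determinant of a binary matrix of order $s+1\le K+1$. By Hadamard's inequality the entries are at most $(K+1)^{(K+1)/2}$ in absolute value, so the relation is zero. Thus $\dim V=s$ and $\kappa=0$.

**b.** Since $\operatorname{ht}(W)\ge2$, the matrix $Z'$ also has at least $2^{K-d}$ distinct rows. Apply Lemma 5c to these rows with the uniform measure. We obtain $(I-A)W'=UW$, where the rows of $U$ are differences of rows of $Z$, and $A$ has at most $d$ nonzero columns. Lemma 2 with $m=d+1$ gives $\kappa=0$.

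**c.** All rows of $Z$ lie in $\mathcal X(W')$, so Lemma 4 applies. $\square$

### Theorem 2

Let $\mathcal V$ consist of the column vectors $e_i+e_j$, $e_i-e_j$ and $e_i+e_j-e_k$ with distinct indices. Then $|\mathcal V|=3\binom K2+3\binom K3=3\binom{K+1}3$.

Lemma 1 gives $1\Rightarrow2$. If $Zv$ is binary for some $v\in\mathcal V$, choose $i$ with $v_i=1$ and replace column $i$ of the identity by $v$. This gives a member of $H(Z)$ that is not a permutation matrix, so $2\Rightarrow3$.

Apply Theorem 6 with $\theta=\theta_0=11/16$ and $\epsilon$ so small that $\theta^{1-\epsilon}\le0.69$. Outside an event of probability at most $0.69^N$, Lemma 4 applies to every equivalent solution. Suppose that one of the resulting matrices $U$ is not a permutation matrix. Then $U^{-1}$ has a column $v\notin\{0,e_1,\dots,e_K\}$. The vector $Zv$ is a column of $Z'$, and $xv\in\{0,1\}$ for more than $11/16$ of all patterns $x$.

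Orient the coordinates of $\operatorname{supp}v$ so that $xv$ increases upward. The set $\{x:xv\in\{0,1\}\}$ is admissible in every face with directions in $\operatorname{supp}v$, so $|\operatorname{supp}v|\le3$. Support of size one would force $v=e_k$. For size two or three, the set attains the bound in Lemma 3. It then contains an edge in each direction of the support, so the nonzero entries of $v$ are $\pm1$. Its two layers carry the values 0 and 1. This allows at most one negative entry for size two, and requires exactly one for size three. Hence $v\in\mathcal V$, which proves $3\Rightarrow1$ outside the exceptional event.

For the three types of $v\in\mathcal V$, the set $\{x:xv\notin\{0,1\}\}$ is, respectively,
$$\{x_i=x_j=1\},\qquad\{x_i=0,\ x_j=1\},\qquad\{x_i=x_j\ne x_k\}.$$
These are distinct affine subspaces of $\mathbb F_2^K$ of codimension two. So each event "$Zv$ is binary" has probability $(3/4)^N$, and any two of these events occur together with probability at most $(5/8)^N$. By the Bonferroni inequalities, the error in the stated formula is at most $K^6(5/8)^N+0.69^N$. This is at most $0.7^N$ when $C$ is large. $\square$

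### Theorem 3

For large $C$, hypothesis (2) holds. Apply Theorem 6 with $\theta_0=\epsilon=1/2$ and $\theta=2^{-4d}$. Under $\nu^{\otimes N}$, an equivalent solution with $\nu(\mathcal X(W'))\le2^{-4d}$ exists with probability at most $2^{-2dN}$. Since $\mu^{\otimes N}\le2^{dN}\nu^{\otimes N}$, this probability is at most $2^{-dN}$ under $\mu^{\otimes N}$.

Every other solution satisfies (3) with $r\le4C_0d$. For large $C$, Lemma 2 applies with $m=4C_0d+1$ and shows that its defect is zero. Lemma 1 now gives (1).

Let $\mu=\nu$. By Theorem 6, with probability at least $1-(1-p^2)^{N/2}$ every equivalent solution has $\nu(\mathcal X(W'))>1-p^2$. As above, its defect is zero, so $x=yU$ on matched pairs. A proper subspace has measure at most $1-p$. Hence $\mathcal X(W')$ spans $\mathbb R^K$, the matrix $U$ is invertible, and $W'=UW$.

Each column $v$ of $U^{-1}$ satisfies $\nu\{x:xv\in\{0,1\}\}>1-p^2$. If $v$ had two nonzero entries, then $xv$ would take at least three values on every face in those two directions, and the condition would fail with probability at least $p^2$. A single nonzero entry different from 1 makes it fail with probability at least $p$. So $U$ is a permutation matrix. $\square$

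### Theorem 4

**a.** By the Alon–Vu theorem, there is an invertible binary matrix $B$ of order $K-1$ such that some row $i$ of $B^{-1}$ has an entry of absolute value $K^{(1/2-o(1))K}$. With $e_i$ and the all-ones vector $\mathbf 1$ as rows, put
$$W=\begin{pmatrix}B\\e_i\end{pmatrix},\quad Z=\begin{pmatrix}I_K\\\mathbf 1\end{pmatrix},\quad Z'=\begin{pmatrix}W&0\\0&1\end{pmatrix},\quad W'=\begin{pmatrix}I_{K-1}\\\mathbf 1W\end{pmatrix}.$$
Every nonzero relation of $W$ is a nonzero integer multiple of $(e_iB^{-1},-1)$, which gives the bound on the height.

If $ZU$ is binary, then $U$ is binary with column sums at most one. So $H(Z)/\mathcal S_K$ is trivial. However, $Z'$ is binary and $Z'W'=ZW$, while the last rows of $Z$ and $Z'$ have different weights.

**b.** The subset sums of $W$ are distinct, and $(2,-1,0,\dots,0)$ is a relation, so the height is 2. The matrix $W'=(1,2,\dots,2^{K-2},2^{K-1}-1)^{\mathrm T}$ generates every integer from $0$ to $2^K-2$. Identifiability therefore requires $Z$ to contain the row $\mathbf 1$, which has probability at most $N2^{-K}$. If $Z$ lists all other patterns, its rows of weight one and two force $H(Z)/\mathcal S_K$ to be trivial.

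**c.** The case $\operatorname{rank}Z<K$ was treated in Lemma 1. Otherwise $Z$ is square and invertible, and every invertible binary $Z'$ gives an equivalent solution. These matrices are not all column permutations of one another. $\square$

### Theorem 5

Choose one matched $y$ for each $x\in\mathcal X(W')$, and let $T$ be the set of chosen pairs. Since $\operatorname{ht}(W)\ge2$, both coordinate projections are injective on $T$.

*The case of uniform $\nu$ and $\operatorname{ht}(W)\ge3$.* The map $y\mapsto x$ is a Freiman homomorphism. Indeed, if $y_1+y_2=y_3+y_4$, then $x_1+x_2-x_3-x_4$ is a relation with entries in $[-2,2]$.

Let $\xi_i=(x_i,y_i)$, $i=1,2$, be independent and uniform on $T$. Put
$$\tau=\log|T|\in[K-d,K],\qquad a=y_1\oplus y_2,\qquad a'=x_1\oplus x_2.$$
Let $y^{\rm in}$ and $y^{\rm out}$ be the restrictions of $y_1$ to $\operatorname{supp}a$ and to its complement. Given $a$, the vector $y^{\rm in}$ determines $y_1-y_2$, hence $x_1-x_2$, hence $a'$. Likewise, $y^{\rm out}$ determines $y_1+y_2$, hence $x_1+x_2$, hence $a'$. The entropy of a common function of two variables is at most their mutual information, so
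$$\mathbb H(a'\mid a)\le\mathbb H(y^{\rm in}\mid a)+\mathbb H(y^{\rm out}\mid a)-\mathbb H(y_1\mid a)\le K-\big(2\tau-\mathbb H(a)\big)\le2d.$$
In $\mathbb F_2^{2K}$ we therefore have $\operatorname{dist}(\xi_1;\xi_2)=\mathbb H(a,a')-\tau\le3d$.

Let $L$ be the subspace given by the polynomial Freiman–Ruzsa theorem, and let $h$ be the entropy of $\xi_1$ modulo $L$. The conclusion of that theorem reads
$$h+\tfrac12(\dim L-\tau)\le18d.$$
Since $h\ge0$, we get $\dim L\le K+36d$. Since $\tau\le h+\dim L$, we get $h\le36d$. So some coset of $L$ contains at least $2^{-36d}|T|$ points of $T$.

Apply Lemma 7 to these points, with parameter $37d$. It gives $x=y\Sigma+b$ for a set of $y$ of density at least $2^{-O(d)}$. On this set, $y(W'-\Sigma W)=bW$ is constant. Lemma 5c now gives $(I-A)(W'-\Sigma W)=0$, where $A$ has $O(d)$ nonzero columns. Deleting the zero columns yields (3).

*The case of polynomial height.* Let $r$ be the least number of columns in a representation of the form (3). Taking $A=I$ shows that $r\le K$. Put $\kappa=\kappa(W')$, so that $\dim V\le K+\kappa$.

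By Lemma 5b, the projection of $V$ onto $x$ has dimension at least $K-O(d)$. Hence $V_0=\{y:(0,y)\in V\}$ has dimension at most $\kappa+O(d)$. Choose $\dim V_0$ coordinates that determine the elements of $V_0$. Partition $T$ by the values of $y$ on these coordinates, and keep the class whose set of $x$ is heaviest. This set has measure at least $2^{-\kappa-O(d)}$.

On this class, $x\mapsto y$ is a Freiman homomorphism. Indeed, if $x_1+x_2=x_3+x_4$, then $y_1+y_2-y_3-y_4$ lies in $V_0$ and vanishes on the chosen coordinates. The graph spans at most $K+\kappa$ dimensions over $\mathbb F_2$, because reduction modulo 2 cannot increase rank.

Lemma 7 gives $y=x\Sigma+b$ on a set of measure at least $2^{-O(\kappa+d)}$. There $x(W-\Sigma W')$ is constant. By Lemma 5c, $W-\Sigma W'=AG$, where $A$ has entries in $\{0,\pm1\}$ and $O(\kappa+d)$ columns. Multiplying by $\Sigma^{-1}$ gives a representation of the form (3). By minimality,
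$$r\le C_1(\kappa+d)$$
for some $C_1=C_1(p)$.

Put $m=\lceil2C_1\rceil$ and take $C_0\ge2m+2$. Lemma 2 gives $\kappa\le r/m$. Thus $r\le r/2+C_1d$, and so $r\le2C_1d$. $\square$

### Theorem 6

We use a sample compression argument [18]. Constants may now depend on $\theta_0$ as well. Put $\ell=\log(1/\theta)$. For an integer $s\ge1$, consider the equivalent solutions with
$$\theta^{s+1}<\nu(\mathcal X(W'))\le\theta^s.\tag{5}$$
By Theorem 5, after padding $A$ with zero columns, they all satisfy (3) with the same $r\le K$, where $r=O(s\ell)$. Reordering the features of $(Z',W')$ does not change $\mathcal X(W')$, so we may assume that $\Sigma$ is diagonal.

Let $x_n$ and $y_n$ be the rows of $Z$ and $Z'$. Choose a set $I$ of $r$ indices such that the vectors $y_nA$, $n\in I$, span the row space of $Z'A$. Call $(\Sigma,A,I,(y_n)_{n\in I})$ a *description*. The number of possible descriptions is at most
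$$2^K\,3^{Kr}\binom Nr2^{Kr}\le(eN/K)^K\,2^{O(Ks\ell)}.$$

For any description, let $\mathcal D$ be the set of $x\in Q$ for which there are $y\in Q$ and $\lambda\in\mathbb R^I$ with
$$yA=\sum_{n\in I}\lambda_n\,y_nA,\qquad (x-y\Sigma)W=\sum_{n\in I}\lambda_n\,(x_n-y_n\Sigma)W.$$
This set depends only on the fixed matrix $W$, the description, and the rows $(x_n)_{n\in I}$.

Suppose the description comes from a solution satisfying (5). Then $(x_n-y_n\Sigma)W=y_nAG$ for all $n$. By the choice of $I$, every row of $Z$ lies in $\mathcal D$. Moreover, the two equations defining $\mathcal D$ imply $(x-y\Sigma)W=yAG$, that is, $xW=yW'$. So $\mathcal D\subseteq\mathcal X(W')$ and $\nu(\mathcal D)\le\theta^s$.

Now fix a description and condition on the rows indexed by $I$. The probability that $\nu(\mathcal D)\le\theta^s$ and all other rows lie in $\mathcal D$ is at most $\theta^{s(N-K)}$. Hence a solution satisfying (5) exists with probability at most
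$$(eN/K)^K\,2^{O(Ks\ell)}\,\theta^{s(N-K)}\le2^{-s}\,\theta^{(1-\epsilon)sN}.$$
The inequality holds for all $s$ once $N/K$ is large enough, because $\ell\ge\log(1/\theta_0)>0$. Every solution with $\nu(\mathcal X(W'))\le\theta$ satisfies (5) for some $s$, since $0\in\mathcal X(W')$. Summing over $s\ge1$ completes the proof. $\square$
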